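# EXISTENCE OF GOOD SOLUTIONS OF VARIATIONAL PROBLEMS WITH MEASURABLE INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\int_0^T f(t,x(t),x'(t))\,dt$, $T\to\infty$, over trajectories in a closed set $K\subset R^n$ whose inner metric is finite and continuous. The integrand is a Borel function which, uniformly in $t$, is bounded on bounded sets and coercive in $x$. Neither convexity nor semicontinuity is assumed. If $f$ grows at least linearly in the velocity, then every point is the origin of a bounded good function which is $\epsilon$-minimal on all intervals. It can be chosen exactly minimal when all two-point problems are solvable. For convex $K$ the same holds, apart from boundedness, with no lower growth condition, provided that $f$ is majorized, locally in $x$, by a convex superlinear function $\Theta$ of the speed with $\int^\infty\Theta^{-(n-1)/n}=\infty$. For convex $K$ with nonempty interior we show that this alternative is sharp. In particular, under lower growth of order $q>0$ and upper growth of order $p>1$, $p\ge q$, good functions exist for all such integrands if and only if $q\ge1$ or $p(n-1)\le n$.

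## Introduction

Along a trajectory defined on $[0,\infty)$ the cost

$$I^f(T_1,T_2,x)=\int_{T_1}^{T_2}f(t,x(t),x'(t))\,dt$$

usually diverges as $T_2\to\infty$, so optimality has to be expressed by comparisons on finite intervals. We use two such notions. Below, a.c. means absolutely continuous on compact intervals, and trajectories take values in a closed set $K\subset R^n$.

An a.c. function $x:[0,\infty)\to K$ is *$(f)$-good* if for every a.c. $y:[0,\infty)\to K$ there is a number $M_y$ such that $I^f(0,T,y)\ge M_y+I^f(0,T,x)$ for all $T>0$ (Gale [3], Leizarowitz [5]). It is *$(f)$-minimal* if on each compact interval it has the least cost among the trajectories with the same endpoints (Aubry and Le Daeron [2]).

Zaslavski [7, Theorem 1.1] proved that a bounded good function starts from every point of a closed convex set $K$, with estimates that are locally uniform in the integrand. He also proved that this function is minimal if $K=R^n$. His class $\mathfrak M$ consists of continuous integrands which are bounded on bounded sets, coercive in $x$, convex and superlinear in the velocity, and subject to two uniform continuity conditions.

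Convexity was later removed in [8] (see also [11, Chapter 10]), with approximate solutions in place of exact ones. To our knowledge, continuity conditions and superlinear growth are retained in those results. Lower semicontinuous extended-valued integrands are studied in [9, 10] for autonomous problems, in connection with the turnpike property. We do not treat extended-valued integrands.

We show that existence depends only on the growth of the integrand, and we determine which growth is needed. Theorem 1.1 applies to Borel integrands. It replaces superlinear growth by linear growth, and it yields minimality under state constraints, which need not be convex. On convex sets it also covers integrands with no coercivity in the velocity, provided that their upper growth passes an integral test depending on the dimension. Theorem 1.2 shows that when both growth conditions fail, even a continuous time-periodic integrand may have no good function. Theorem 1.3 shows that the condition on $K$ is necessary.

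Two ideas are taken from [7]: the comparison of long excursions with a constant trajectory, and the construction of a solution by joining limit points of finite horizon solutions. In [7] these points are taken at integer times, and one passes to the limit by continuity and lower semicontinuity. We choose the points so that one can pass through them from one finite horizon solution to another at arbitrarily small cost. Under linear growth such points come from the differentiability of monotone functions.

Without linear growth they come from a theorem of Sard type, whose criterion is due to Altaf and Csörnyei [1, Theorem 2]. For $n\ge2$ and suitably regular moduli of continuity $\omega$, all real functions on subsets of $R^n$ with modulus $\omega$ have null image exactly when $\int_0^1\omega^{-1/n}=\infty$. We prove the discrete variant that we need, but claim no novelty for the criterion or for the use of isoperimetry in its proof. Our counterexample is built around a curve of the kind introduced by Whitney [6].

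Section 1 contains the statements and Section 2 the auxiliary results. Limits of finite horizon solutions are studied in Section 3. Theorem 1.1 is proved in Section 4, and Theorems 1.2 and 1.3 in Section 5.

## 1. Statements of main results

Let $K\subset R^n$ be nonempty and closed, and let $|\cdot|$ be the Euclidean norm. Denote by $d_K(x,y)$ the infimum of the lengths of the curves in $K$ joining $x$ to $y$. Our assumption on $K$ is

(K) $d_K$ is finite and continuous on $K\times K$.

Every closed convex set satisfies (K).

Let $\mathfrak B$ be the set of Borel functions $f:[0,\infty)\times K\times R^n\to R^1$ such that

(B1) $\sup\{|f(t,x,u)|:\ t\ge0,\ |x|,|u|\le R\}<\infty$ for each $R>0$;

(B2) $f(t,x,u)\ge\psi(|x|)-a$ for some $a\ge0$ and some nondecreasing unbounded $\psi:[0,\infty)\to[0,\infty)$.

A *gauge* is a convex function $\Theta:[0,\infty)\to[0,\infty)$ with $\Theta(0)=0$, $\Theta(v)\ge v$ and $\Theta(v)/v\to\infty$ as $v\to\infty$. We consider two growth assumptions.

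(G1) There is $c>0$ such that $f(t,x,u)\ge c|u|-a$, with $a$ enlarged if necessary.

(G2) $K$ is convex, and for each $R>0$ there are a number $C$ and a gauge $\Theta$ such that $f(t,x,u)\le C(1+\Theta(|u|))$ whenever $|x|\le R$, and

$$\int_1^\infty\Theta(v)^{-(n-1)/n}\,dv=\infty.\tag{1.1}$$

For $0\le T_1<T_2$ and $y,z\in K$ put

$$U^f(T_1,T_2,y,z)=\inf\{I^f(T_1,T_2,x):\ x:[T_1,T_2]\to K\text{ a.c.},\ x(T_1)=y,\ x(T_2)=z\}\tag{1.2}$$

and $\sigma^f(T_1,T_2,y)=\inf_{z\in K}U^f(T_1,T_2,y,z)$. Both are finite when (K) holds and $f\in\mathfrak B$.

**Theorem 1.1.** *Assume (K). Let $f\in\mathfrak B$ satisfy (G1) or (G2), and let $M>0$. Then there is $Q>0$ such that for each $z\in K$ with $|z|\le M$ and each $\epsilon\in(0,1]$ there exists an $(f)$-good function $Z$ with $Z(0)=z$ and the following properties.*

*1. Each a.c. function $y:[0,\infty)\to K$ satisfies one of the relations*

*(i) $I^f(0,T,y)-I^f(0,T,Z)\to\infty$ as $T\to\infty$;*

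*(ii) $\sup_{T>0}|I^f(0,T,y)-I^f(0,T,Z)|<\infty$.*

*Under (G1), relation (ii) implies that $y$ is bounded.*

*2. Under (G1), $|Z(t)|\le Q$ for all $t\ge0$.*

*3. For all $0\le T_1<T_2$ and every a.c. function $y:[T_1,T_2]\to K$,*
$$I^f(T_1,T_2,Z)\le I^f(T_1,T_2,y)+Q.$$

*4. For all $0\le T_1<T_2$,*
$$I^f(T_1,T_2,Z)\le U^f(T_1,T_2,Z(T_1),Z(T_2))+\epsilon.$$
*If all the infima (1.2) are attained, then $\epsilon=0$ is also allowed, and the corresponding $Z$ is $(f)$-minimal.*

*Moreover, there is $N>0$ with the following property. Let $g\in\mathfrak B$ satisfy (G1) or (G2), satisfy (B2) with the same $a$ and $\psi$, and obey $g\le f+1$ for $|x|,|u|\le N$. Then Assertions 1, 3 and 4 hold for $g$ with the same $Q$. So does Assertion 2, if $f$ and $g$ satisfy (G1) with the same constants.*

Unlike the corresponding assertion in [7], Assertion 3 places no restriction on $y(T_1)$.

**Corollary 1.1.** *Assume (K). Let $f\in\mathfrak B$ be lower semicontinuous and convex in $u$, with $f(t,x,u)\ge\psi(|u|)|u|-a$. Then a bounded, $(f)$-good and $(f)$-minimal function starts from every point of $K$. All four assertions of [7, Theorem 1.1] hold for every closed convex $K$.*

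**Corollary 1.2.** *If $n=1$ and $K$ is a closed interval, bounded or not, then Theorem 1.1 applies to every $f\in\mathfrak B$.*

The qualifications in Assertions 1 and 4 are needed, already for $K=R^1$. For $f=x^2$ every square integrable a.c. function is good, and such a function may be unbounded. For Bolza's integrand $f=(u^2-1)^2+x^2$, a good function with $x(0)=0$ has finite positive total cost, while $\liminf_{T\to\infty}U^f(0,T,0,x(T))=0$. Hence it is not minimal.

Now let $\Theta$ be a gauge, and let $\theta:[0,\infty)\to[0,\infty)$ be continuous with $\theta(0)=0$ and $\theta\le1+\Theta$. Denote by $\mathfrak B(\theta,\Theta)$ the set of $f\in\mathfrak B$ such that $f(t,x,u)-\theta(|u|)$ is bounded below and, for each $R>0$, the ratio $f(t,x,u)/(1+\Theta(|u|))$ is bounded above for $|x|\le R$.

**Theorem 1.2.** *Let $K$ be closed and convex, with nonempty interior. The following are equivalent.*

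*(a) Every $f\in\mathfrak B(\theta,\Theta)$ has a good function.*

*(b) Every continuous $f\in\mathfrak B(\theta,\Theta)$ which is periodic in $t$ has a good function.*

*(c) Either $\liminf_{v\to\infty}\theta(v)/v>0$ or (1.1) holds.*

For $\theta(v)=v^q$ and $\Theta(v)=v+v^p$, where $0<q\le p$ and $p>1$, condition (c) says that $q\ge1$ or $p(n-1)\le n$.

**Theorem 1.3.** *Suppose that a closed set $K$ does not satisfy (K). Then there are $z\in K$ and an integrand $f=|u|^2+|u|+W(x)$ in $\mathfrak B$ such that no a.c. function $Z$ with $Z(0)=z$ satisfies Assertion 3 of Theorem 1.1 for any $Q$.*

## 2. Preliminary results

In Sections 2–4 we assume (K) and fix $f\in\mathfrak B$ and $M>0$. After adding a constant to $f$ we may take $a=0$. We omit the superscript $f$.

Fix $\bar z\in K$ and put $b=1+\sup_tf(t,\bar z,0)$. Choose $R\ge\max\{M,|\bar z|\}$ with $\psi(R)\ge b+1$, and set

$$K_R=\{x\in K:|x|\le R\},\qquad N=R+1+\max_{K_R\times K_R}d_K,$$
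$$D=1+\sup\{f(t,x,u):t\ge0,\ |x|,|u|\le N\}.$$

Two points of $K_R$ can be joined in unit time by a trajectory with $|x|,|x'|\le N$. Hence

$$f\ge0,\qquad f(t,\bar z,0)\le b,\qquad f(t,x,u)\ge b+1\quad(x\notin K_R),\tag{2.1}$$

$$f(t,x,0)\le D,\qquad U(t,t+1,x,y)\le D\quad(x,y\in K_R).\tag{2.2}$$

**Proposition 2.1.** *There is $Q_0>0$, depending only on $b$ and $D$, with the following property. Let $T\ge2$ and let $x:[0,T]\to K$ be a.c., with $x(0)\in K_R$ and $I(0,T,x)\le\sigma(0,T,x(0))+1$. Then for $0\le s<t\le T$ and every a.c. $y:[s,t]\to K$,*

$$I(s,t,x)\le I(s,t,y)+Q_0.\tag{2.3}$$

*In particular, $I(s,t,x)\le b(t-s)+Q_0$.*

*Proof.* The set $F=\{t:x(t)\in K_R\}\cup\{T\}$ is closed and contains $0$. Let $s,t\in F$ with $t-s\ge2$. On $[s,t]$ we compare $x$ with a trajectory which goes to $\bar z$ in unit time, stays there, and goes to $x(t)$ in unit time. The last move is omitted if $t=T$. This gives

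$$I(s,t,x)\le b(t-s)+2D+1.$$

By (2.1), each component of $[0,T]\setminus F$ therefore has length at most $\ell=2D+2$. Consequently any $[s,t]\subset[0,T]$ lies in an interval with endpoints in $F$ and with length between $2$ and $t-s+2+2\ell$. Since $f\ge0$,

$$I(s,t,x)\le b(t-s)+Q_1,\qquad Q_1=b(2+2\ell)+2D+1.\tag{2.4}$$

Let $y:[s,t]\to K$ be a.c., and put $E=\{\tau\in[s,t]:\tau\ge s+1,\ y(\tau)\in K_R\}$. If $E$ is empty, then $I(s,t,y)\ge b(t-s-1)$, and (2.4) gives (2.3) with the constant $b+Q_1$.

Otherwise let $s_1=\min E$ and $t_1=\max E$. By (2.1) and (2.4),

$$I(s,s_1,x)+I(t_1,t,x)\le I(s,s_1,y)+I(t_1,t,y)+b+2Q_1.$$

Choose $s_0\in F\cap[s_1-1-\ell,s_1-1]$. Let $t_0$ be the first point of $F$ not smaller than $\min\{t_1+1,T\}$, so that $t_0\le t_1+1+\ell$.

On $[s_0,t_0]$ we compare $x$ with a trajectory which goes from $x(s_0)$ to $y(s_1)$, follows $y$ on $[s_1,t_1]$, and then goes to $x(t_0)$. If $t_0=T$, it stays at $y(t_1)$ instead of making the last move. By (2.2),

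$$I(s_1,t_1,x)\le I(s_0,t_0,x)\le I(s_1,t_1,y)+2D(1+\ell)+1.$$

Thus (2.3) holds with $Q_0=b+2Q_1+2D(1+\ell)+1$. For the last statement take $y\equiv\bar z$. ∎

The next two propositions are used only under (G2). The first is the variant of the criterion of [1] mentioned in the Introduction.

**Proposition 2.2.** *Let $\{r_k\}_{k\ge0}$ and $\{\lambda_k\}_{k\ge0}$ be strictly decreasing sequences of integer powers of $3$ such that*

$$\sum_k(r_k^{n-1}/\lambda_k)^{1/n}=\infty.\tag{2.5}$$

*Let $X\subset R^n$ be compact, of diameter at most $r_0$. Suppose that $h:X\to R^1$ satisfies $|h(x)-h(y)|\le\lambda_k|x-y|$ whenever $|x-y|\le r_k$. Then $\operatorname{mes}h(X)=0$.*

*Proof.* If $n=1$, covering $X$ by $r_0/r_k$ intervals of length $r_k$ gives $\operatorname{mes}h(X)\le\lambda_kr_0\to0$. Let $n\ge2$ and $X\neq\emptyset$. The letter $\kappa$ will denote positive constants depending only on $n$.

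*Step 1: an extension of $h$.* Put $\delta(y)=\operatorname{dist}(y,X)$ and $\Omega_k=\{\delta<r_k/8\}$. Let $G$ be the continuous convex function on $[0,\infty)$ with $G(0)=0$, slope $\lambda_k$ on $(r_{k+1},r_k)$, and slope $\lambda_0$ on $(r_0,\infty)$. Then $|h(x)-h(x')|\le G(2|x-x'|)$ on $X$. Define a Lipschitz function on $R^n$ by

$$H(y)=\min_{x\in X}\,[h(x)+2G(4|y-x|)].$$

Let $x$ attain this minimum, and let $x'\in X$ be nearest to $y$. Since $|x-x'|\le2|y-x|$, comparison with $x'$ gives
$$G(4|y-x|)\le2G(4\delta(y))\le G(8\delta(y)).$$
Thus $|y-x|\le2\delta(y)$. In particular $H=h$ on $X$.

If $H$ is differentiable at $y$, then $|\nabla H(y)|$ is at most $8$ times the right derivative of $G$ at $4|y-x|$. Hence $|\nabla H|\le8\lambda_k$ a.e. on $\Omega_k$, and $\nabla H=0$ a.e. on $X$.

Set $\phi_k=\sum_{i\ge k}3^{k-i}1_{\Omega_i}$. Then

$$1_{\Omega_k}\le\phi_k\le\tfrac32\,1_{\Omega_k},\qquad\phi_k-\phi_{k+1}=\sum_{i\ge k}3^{k-i}1_{\Omega_i\setminus\Omega_{i+1}}.$$

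Since $\lambda_i\le3^{k-i}\lambda_k$ for $i\ge k$, it follows that

$$|\nabla H|\le8\lambda_k(\phi_k-\phi_{k+1})\quad\text{a.e. on }\Omega_k.\tag{2.6}$$

*Step 2: a monotone quantity.* Let $\tau_k=\lambda_kr_k$, and let $\mathcal J_k$ be the family of intervals $[m\tau_k,(m+1)\tau_k)$ with integer $m$. Put

$$\mu_k(J)=\int_{H^{-1}(J)}\phi_k\,dy,\qquad F_k=\tau_k^{1-1/n}\sum_{J\in\mathcal J_k}\mu_k(J)^{1/n}.$$

The sum has finitely many nonzero terms. For $J\in\mathcal J_k$ with consecutive thirds $J_1,J_2,J_3$, write

$$S=\mu_k(J),\qquad a_i=\mu_{k+1}(J_i),\qquad A=a_1+a_2+a_3\le S.$$

By concavity,

$$\Delta(J):=S^{1/n}-\tfrac13\sum_{i=1}^3(3a_i)^{1/n}\ge S^{1/n}-A^{1/n}\ge0.$$

Each $J_i$ is a union of intervals of $\mathcal J_{k+1}$, so Hölder's inequality gives

$$F_k-F_{k+1}\ge\tau_k^{1-1/n}\sum_{J\in\mathcal J_k}\Delta(J).\tag{2.7}$$

*Step 3: if $J_2$ meets $h(X)$, then $\Delta(J)\ge\kappa r_k$.* Let $h(x)\in J_2$. The open ball of radius $r_k/24$ about $x$ lies in $\Omega_k$, and $|H-h(x)|<\tau_k/3$ on it. Hence $S\ge\kappa r_k^n$.

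Suppose that $a_2\le S/4$. By strict concavity, the maximum of $\frac13\sum(3\alpha_i)^{1/n}$ on the compact set $\{\alpha_i\ge0,\ \sum\alpha_i\le1,\ \alpha_2\le1/4\}$ is less than $1$. Thus $\Delta(J)\ge\kappa S^{1/n}$, and the claim follows.

Suppose that $a_2>S/4$. Put
$$\chi=\min\{1,\ (r_k-8\delta)_+/(r_k-r_{k+1})\}.$$
Let $\xi:R^1\to[0,1]$ be a $(3/\tau_k)$-Lipschitz function equal to $1$ on $J_2$ and to $0$ outside $J$. The function $\omega=\chi\cdot(\xi\circ H)$ is Lipschitz, has compact support, and equals $1$ on $\Omega_{k+1}\cap H^{-1}(J_2)$. This set has measure at least $2a_2/3>S/6$. By (2.6),

$$|\nabla\omega|\le36\,r_k^{-1}(\phi_k-\phi_{k+1})1_{H^{-1}(J)}\quad\text{a.e.}$$

The Sobolev inequality $\kappa\|\omega\|_{n/(n-1)}\le\|\nabla\omega\|_1$ now yields $S-A\ge\kappa r_kS^{1-1/n}$. Therefore
$$\Delta(J)\ge n^{-1}S^{1/n-1}(S-A)\ge\kappa r_k.$$

*Step 4.* Assume that $m_0=\operatorname{mes}h(X)>0$. The union of the middle thirds of the intervals of $\mathcal J_k$ is a periodic set of density $1/3$ whose period tends to $0$. The measure of its intersection with $h(X)$ therefore tends to $m_0/3$. So for large $k$ at least $m_0/(2\tau_k)$ middle thirds meet $h(X)$. By (2.7) and Step 3,

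$$F_k-F_{k+1}\ge\kappa m_0r_k\tau_k^{-1/n}=\kappa m_0(r_k^{n-1}/\lambda_k)^{1/n}.$$

Since $0\le F_k<\infty$, this contradicts (2.5). ∎

**Proposition 2.3.** *Let a gauge $\Theta$ satisfy (1.1). Let $E\subset R^1$, and let $\zeta:E\to R^n$ be any bounded function. For distinct $s,t\in E$ put*

$$e(s,t)=|s-t|\,\Theta\big(|\zeta(s)-\zeta(t)|/|s-t|\big).$$

*Then for almost every $t\in E$ and every $\eta>0$, each of the sets $E\cap(t-\eta,t)$ and $E\cap(t,t+\eta)$ contains a point $s$ with $e(s,t)\le\eta$.*

*Proof.* It suffices to consider one side and one rational $\eta$. Cut the corresponding exceptional set into countably many parts of diameter less than $\eta$, and let $A$ be one of them. Then $e(s,t)>\eta$ for all distinct $s,t\in A$. We show that $A$ is null.

The function $r(v)=\eta v/\Theta(v)$ is nonincreasing and tends to $0$ as $v\to\infty$. Let $s,t\in A$ and $\rho=|\zeta(s)-\zeta(t)|$. Then

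$$\rho<r(v)\quad\text{implies}\quad|s-t|\le\rho/v.\tag{2.8}$$

Indeed, if $\rho/|s-t|<v$, convexity gives $e(s,t)\le\rho\,\Theta(v)/v<\eta$. Thus $\zeta$ is injective on $A$. Its inverse extends continuously to a function $h$ on the compact closure $X$ of $\zeta(A)$, and $|h(x)-h(y)|\le|x-y|/v$ whenever $|x-y|<r(v)$.

For $j\ge0$ let $\rho_j$ be the integer power of $3$ in $[r(3^j)/3,\,r(3^j))$. The numbers $(3^j\rho_j^{n-1})^{1/n}$ are bounded below by a fixed positive multiple of $3^j\Theta(3^j)^{-(n-1)/n}$. Their sum diverges by (1.1).

From each block of indices on which $\rho_j$ is constant keep only the last one, and call the retained indices $j_0<j_1<\dots$. Within a block the terms grow geometrically, so the retained terms still have infinite sum. Hence $r_k=\rho_{j_k}$ and $\lambda_k=3^{-j_k}$ satisfy (2.5).

Cover $X$ by finitely many compact subsets of diameter at most $r_0$. Proposition 2.2 shows that $h(X)$ is null, and $A\subset h(X)$. ∎

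## 3. Limits of finite horizon solutions

Assume (G1) or (G2), and let $z\in K$, $|z|\le M$. For each integer $q\ge2$ choose an a.c. function $x_q:[0,q]\to K$ with

$$x_q(0)=z,\qquad I(0,q,x_q)\le\sigma(0,q,z)+1/q.\tag{3.1}$$

Let $\Gamma_q\subset R^{n+1}$ be its graph, and put $\Phi_q(t)=I(0,\min\{t,q\},x_q)$.

The functions $\Phi_q$ are nondecreasing and, by Proposition 2.1, locally uniformly bounded. The functions $\operatorname{dist}(\cdot,\Gamma_q)$ are $1$-Lipschitz and vanish at $(0,z)$. By the theorems of Helly and Arzelà–Ascoli, there is a subsequence along which $\Phi_q$ converges pointwise to a function $\Phi$ and the distance functions converge locally uniformly. From now on $q$ runs through this subsequence.

Let $\Gamma\subset[0,\infty)\times K$ be the zero set of the limit of the distance functions. Every point of $\Gamma$ is the limit of a sequence $P_q\in\Gamma_q$, and every cluster point of a sequence $P_q\in\Gamma_q$ belongs to $\Gamma$.

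By Proposition 2.1, for $0\le s<t$ and every a.c. $y:[s,t]\to K$,

$$\Phi(t)-\Phi(s)\le I(s,t,y)+Q_0,\qquad\Phi(t)-\Phi(s)\le b(t-s)+Q_0.\tag{3.2}$$

For $P=(s,x)$ and $P'=(t,y)$ with $s<t$, write $U(P,P')=U(s,t,x,y)$. Let $U^*$ be the upper semicontinuous envelope of $U$ on the set of such pairs.

A point $P=(t,x)\in\Gamma$ is called a *junction* if for each $\eta>0$ there are $P^\pm=(t^\pm,x^\pm)\in\Gamma$ such that

$$t-\eta<t^-<t<t^+<t+\eta,\qquad U^*(P^-,P)<\eta,\qquad U^*(P,P^+)<\eta.$$

Approximate $P^\pm$ by points of $\Gamma_q$. For all large $q$ this gives points $P_q^\pm=(t_q^\pm,x_q(t_q^\pm))$ with

$$t-\eta<t_q^-<t<t_q^+<t+\eta,\qquad U(P_q^-,P)<\eta,\qquad U(P,P_q^+)<\eta.\tag{3.3}$$

**Proposition 3.1.** *For each integer $k\ge1$ there is a junction $P_k=(t_k,z_k)$ with $t_k\in(k-1,k)$.*

*Proof.* Choose $R'$ with $\psi(R')\ge2(b+Q_0)$. For $q\ge k$ we have $I(k-1,k,x_q)\le b+Q_0$. Hence the set

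$$E_q=\{t\in(k-1,k):|x_q(t)|\le R'\}$$

has measure at least $1/2$.

Assume (G1). Then $|x_q|\le R'+(b+Q_0)/c$ on $[k-1,k]$. For each $t$ in this interval choose a cluster point $\zeta(t)$ of $x_q(t)$, so that $(t,\zeta(t))\in\Gamma$. Fix $t\in(k-1,k)$ at which $\Phi$ has a finite derivative. There is $C$ such that $\Phi(t+2h)-\Phi(t-2h)\le Ch$ for all small $h>0$.

The points $(t,\zeta(t))$ and $(t\pm h,\zeta(t\pm h))$ are limits of points of $\Gamma_q$ with times in $(t-2h,t+2h)$. The length of $x_q$ on this interval is at most $[\Phi_q(t+2h)-\Phi_q(t-2h)]/c$. By (K),

$$d_K(\zeta(t),\zeta(t\pm h))\le Ch/c.$$

By (K) again, any two points sufficiently close to $(t,\zeta(t))$ and $(t+h,\zeta(t+h))$ are joined by a trajectory of speed at most $C/c+1$. This trajectory stays in a ball independent of $h$. By (B1), the value of $U^*$ at this pair is $O(h)$. The same argument applies on the left, so $(t,\zeta(t))$ is a junction.

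Assume (G2). The set $E=\limsup_qE_q$ has measure at least $1/2$. For $t\in E$ choose a cluster point $\zeta(t)$ of $x_q(t)$ with $|\zeta(t)|\le R'$. Take $C$ and $\Theta$ from (G2) for the radius $R'+1$. Using affine trajectories we obtain

$$U^*\big((s,\zeta(s)),(t,\zeta(t))\big)\le C\,(t-s+e(s,t))\qquad(s,t\in E,\ s<t).$$

By Proposition 2.3, $(t,\zeta(t))$ is a junction for almost every $t\in E$. ∎

Fix such junctions, and put $P_0=(t_0,z_0)=(0,z)$.

**Proposition 3.2.** *For every $k\ge1$,*

$$U(P_{k-1},P_k)\le\Phi(t_k)-\Phi(t_{k-1}),\qquad\Phi(t_k)\le U(P_0,P_k).\tag{3.4}$$

*Proof.* Let $0<\eta<(t_k-t_{k-1})/2$ and let $q$ be large. By (3.3) one can pass from $P_{k-1}$ to a slightly later point of $\Gamma_q$ at cost less than $\eta$. For $k=1$ this move is unnecessary, because $P_0\in\Gamma_q$. One can then follow $x_q$, and leave it shortly before $t_k$ so as to reach $P_k$ at an additional cost less than $\eta$. Since $f\ge0$,

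$$U(P_{k-1},P_k)\le\Phi_q(t_k)-\Phi_q(t_{k-1})+2\eta.$$

Next take $P_q^+$ from (3.3) with $P=P_k$. By (3.1),

$$\Phi_q(t_k)\le I(0,t_q^+,x_q)\le U(P_0,P_q^+)+1/q\le U(P_0,P_k)+\eta+1/q.$$

Letting $q\to\infty$ and then $\eta\to0$ proves both inequalities. ∎

## 4. Proof of Theorem 1.1

*Construction of the function $Z$.* On each interval $[t_{k-1},t_k]$ let $Z$ be a trajectory from $z_{k-1}$ to $z_k$ with

$$I(t_{k-1},t_k,Z)\le U(P_{k-1},P_k)+2^{-k}\epsilon.$$

If the infima (1.2) are attained, this is also possible for $\epsilon=0$. By (3.4),

$$I(t_j,t_k,Z)\le\Phi(t_k)-\Phi(t_j)+\epsilon\qquad(0\le j<k).\tag{4.1}$$

*Proof of Theorem 1.1.* By (4.1) and (3.4), $I(0,t_k,Z)\le U(P_0,P_k)+\epsilon$ for all $k$. Hence no modification of $Z$ on a compact interval which keeps the endpoints can lower its cost by more than $\epsilon$. This is Assertion 4.

Given $T_1<T_2$, choose $j<k$ with $T_1-2\le t_j\le T_1$ and $T_2\le t_k\le T_2+2$. By (4.1) and (3.2), every a.c. $y:[T_1,T_2]\to K$ satisfies

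$$I(T_1,T_2,Z)\le\Phi(T_2)-\Phi(T_1)+2(2b+Q_0)+1\le I(T_1,T_2,y)+Q_2,\tag{4.2}$$

where $Q_2=4b+3Q_0+1$. This proves Assertion 3 and shows that $Z$ is good.

Assume (G1), and suppose that a trajectory $y$ satisfies $I(t,t+1,y)\le A$ for all $t\ge0$. Choose $R_A$ with $\psi(R_A)>A$. On each unit interval $y$ meets the ball of radius $R_A$ and has length at most $A/c$. Therefore

$$\sup_t|y(t)|\le R_A+A/c.\tag{4.3}$$

By (4.2) this applies to $Z$ with $A=b+Q_2$, which gives Assertion 2.

For an arbitrary a.c. $y:[0,\infty)\to K$ put $\Delta(T)=I(0,T,y)-I(0,T,Z)$. By (4.2), $\Delta(T')\ge\Delta(T)-Q_2$ whenever $T'>T\ge0$. So $\Delta$ is bounded below, and it tends to infinity unless it is bounded above. If $\Delta$ is bounded, then so is $I(t,t+1,y)$, and under (G1) relation (4.3) shows that $y$ is bounded. This proves Assertion 1.

Finally, let $g$ be as in the last part of the theorem, with $N$ from Section 2. Then $g$ satisfies (2.1) and (2.2) with the same $b$, $R$ and $D$. The number $Q_2$ depends only on $b$ and $D$, and the bound (4.3) depends in addition only on $\psi$ and $c$. ∎

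*Proof of Corollary 1.1.* Superlinear growth implies (G1). It also makes the derivatives of a minimizing sequence in (1.2) uniformly integrable. A subsequence therefore converges uniformly, with derivatives converging weakly in $L^1$.

For an integrand which is lower semicontinuous, bounded below and convex in $u$, the functional is sequentially lower semicontinuous under this convergence [4]. Here we extend $f$ by $+\infty$ for $x\notin K$. Hence the infima (1.2) are attained, and Theorem 1.1 applies with $\epsilon=0$.

The members of $\mathfrak M$ satisfy these hypotheses, as well as (B2) and (G1) with common $a$, $\psi$, $c$. For every $N$, the inequality $g\le f+1$ on $\{|x|,|u|\le N\}$ holds throughout a neighborhood of $f$ in $\mathfrak M$. Our estimates hold for all the choices made in the construction of $Z$, so one function $Z$ may be fixed for each integrand and initial point. This gives the assertions of [7]. ∎

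*Proof of Corollary 1.2.* Given $R$, let $m(v)$ be the supremum of $|f|$ over $t\ge0$, $|x|\le R$, $|u|\le v$. Then
$$\Theta(v)=\int_0^v(1+s+m(s+1))\,ds$$
is a gauge with $\Theta(v)\ge m(v)$ for $v\ge1$. For $n=1$ relation (1.1) is automatic, so (G2) holds. ∎

## 5. Proof of Theorems 1.2 and 1.3

In Theorem 1.2, condition (c) implies (a) by Theorem 1.1, and (a) clearly implies (b). We therefore assume that (c) fails, which forces $n\ge2$, and construct a counterexample to (b). We first work in the whole of $R^n$. Distances between subsets of $R^n$ are measured in the maximum norm $\|\cdot\|$, and inequalities between vectors are coordinatewise.

Define $v_j$ by $\Theta(v_j)=2^j$, and put $g_j=192\cdot2^{-j}v_j$ for $j\ge0$. By convexity the sequence $g_j$ is nonincreasing. Since (1.1) fails,

$$\sum_{j\ge1}(v_j-v_{j-1})2^{-j(n-1)/n}\le\int_{v_0}^\infty\Theta(v)^{-(n-1)/n}dv<\infty.$$

Writing $v_j$ as the sum of its increments and changing the order of summation, we get

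$$L:=3\sum_{j\ge0}2^{j/n}g_j<\infty.$$

*Construction of the sets $A_j$.* Each $A_j$ is the union of a cyclically ordered family of *pieces*. These are $2^j$ boxes, called *cells*, and finitely many segments.

The set $A_0$ consists of the cell $[0,L]^n$, followed by the four segments joining successively the points

$$o_0=(L,\dots,L),\quad o_1=o_0+Le_1,\quad o_2=2Le_1-Le_2,\quad o_3=-Le_2,\quad o_4=0.$$

To obtain $A_j$ from $A_{j-1}$, take $i\in\{1,\dots,n\}$ with $i\equiv j\pmod n$. Let $C=\{\alpha\le x\le\beta\}$ be a cell of $A_{j-1}$, and put $m=(\alpha_i+\beta_i)/2$. Let $p_1,p_2$ be obtained from $\beta$ by changing the $i$th coordinate to $m-g_j/2$ and $m$ respectively. Let $p_3,p_4$ be obtained from $\alpha$ by changing it to $m$ and $m+g_j/2$ respectively. Replace $C$ by the five pieces

$$C^-=\{\alpha\le x\le p_1\},\quad[p_1,p_2],\quad[p_2,p_3],\quad[p_3,p_4],\quad C^+=\{p_4\le x\le\beta\}.\tag{5.1}$$

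Up to step $j$ there are $r\le j/n+1$ cuts in any given direction $i$. The corresponding side of a cell of $A_j$ has length

$$2^{-r}\Big(L-\sum_{l=0}^{r-1}2^lg_{i+ln}\Big)\ge2^{-r}\,\frac{2L}3\ge2^{-j/n}\,\frac L3\ge g_j.$$

Thus the construction is well defined, and $A_j\subset A_{j-1}$.

**Lemma 5.1.** *Each cell $\{\alpha\le x\le\beta\}$ of $A_j$ is preceded by a segment in $\{x\le\alpha\}$ ending at $\alpha$, and is followed by a segment in $\{x\ge\beta\}$ starting at $\beta$. Distinct nonconsecutive pieces of $A_j$ are at distance at least $g_j/2$.*

*Proof.* The first statement is immediate from the construction. In $A_0$, nonconsecutive pieces are separated by at least $L$ in the first or the second coordinate. We proceed by induction.

The pieces (5.1) lie in $C$, so it suffices to compare them with each other and with the two neighbors of $C$. The segments $[p_1,p_2]$ and $[p_3,p_4]$ are separated by a side length of $C$ in any coordinate other than the $i$th. All other nonconsecutive pairs in (5.1) are separated by at least $g_j/2$ in the $i$th coordinate.

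The last four pieces lie in $\{x_i\ge\alpha_i+g_j\}$, and the predecessor of $C$ lies in $\{x_i\le\alpha_i\}$. The successor is treated symmetrically. ∎

Number the cells of $A_j$ in their cyclic order by $m=0,\dots,2^j-1$, beginning with the one that contains $0$. Let $B_{j,m}$ be the union of the $m$th cell and the segments between it and the next cell. The index $m$ is read modulo $2^j$. Then $B_{j+1,2m}\cup B_{j+1,2m+1}\subset B_{j,m}$, and Lemma 5.1 gives

$$\operatorname{dist}(B_{j,m},B_{j,m'})\ge g_j/2\quad\text{if }m-m'\not\equiv0,\pm1\pmod{2^j}.\tag{5.2}$$

**Lemma 5.2.** *Let $\rho_k=g_k/12$. There is a closed polygonal path at distance at least $\rho_k$ from $A_k$ which consists of $2^k$ consecutive arcs, the $m$th of which lies within $\rho_k$ of $B_{k,m}$.*

*Proof.* Write $\rho=\rho_k$, $w_{\pm\pm}=(\pm1,\pm1,1,\dots,1)$ and $w=w_{-+}$. To each piece we assign a path lying within $\rho$ of it. By Lemma 5.1, the lower bound on the distance needs to be checked only for that piece and its two neighbors.

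(a) To a cell $\{\alpha\le x\le\beta\}$ assign the path with vertices
$$\alpha+\rho w,\qquad(\alpha_1,\beta_2,\dots,\beta_n)+\rho w,\qquad\beta+\rho w.$$
On its first segment $x_1=\alpha_1-\rho$ and $x_2\ge\alpha_2+\rho$. On its second segment $x_2=\beta_2+\rho$ and $x_1\le\beta_1-\rho$. The first statement of Lemma 5.1 gives the required bound.

(b) Consider the three segments in (5.1), created at a step $j\le k$. Let $w'$ be $w$ with the sign of the $i$th coordinate reversed. Assign to them the three segments of the path with vertices
$$p_1+\rho w,\qquad p_2+\rho w',\qquad p_3+\rho w',\qquad p_4+\rho w.$$
The neighboring cells of $A_k$ lie in $C^-$ and $C^+$, so it suffices to bound the distance from the five sets (5.1).

If $i=1$, the first segment lies in $\{x_2=\beta_2+\rho\}$, and the other two lie in
$$\{m+\rho\le x_1\le m+g_j/2-\rho,\ \ x_2\ge\alpha_2+\rho\}.$$
If $i\ge2$, the last segment lies in $\{x_1=\alpha_1-\rho\}$, and the other two lie in
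$$\{m-g_j/2+\rho\le x_i\le m-\rho,\ \ x_1\le\beta_1-\rho\}.$$
Each of these sets is at distance at least $\rho$ from all five sets (5.1).

(c) Translate $o_0,\dots,o_4$ by $\rho w$, $\rho w_{++}$, $\rho w_{+-}$, $\rho w_{--}$, $\rho w$ respectively. The four segments joining the new points lie in the hyperplanes
$$x_2=L+\rho,\qquad x_1=2L+\rho,\qquad x_2=-L-\rho,\qquad x_1=-\rho,$$
whereas $A_k\subset\{0\le x_1\le2L,\ |x_2|\le L\}$.

The paths in (a)–(c) fit together in cyclic order and form the required path. ∎

*Construction of the integrand.* Let $\Lambda_k$ be the Euclidean length of the path in Lemma 5.2. Since $\liminf_{v\to\infty}\theta(v)/v=0$, for each $k\ge1$ there is $\nu_k$ with

$$\nu_k\ge k+2^k\Lambda_k,\qquad\Lambda_k\theta(\nu_k)/\nu_k\le1/k.\tag{5.3}$$

Define a $1$-periodic function $\gamma_k:R^1\to R^n$ as follows. During $[m2^{-k},(m+1)2^{-k}]$ it traverses the $m$th arc with speed $\nu_k$ and then rests.

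Choose an infinite set $\mathcal K$ of positive integers such that $\rho_l\le\rho_k/6$ for all $k<l$ in $\mathcal K$. For $k\in\mathcal K$ define the *tube*

$$\mathcal T_k=\{(t,x):\|x-\gamma_k(t)\|\le\rho_k/2\}.$$

By Lemma 5.2, each $(t,x)\in\mathcal T_k$ satisfies

$$\operatorname{dist}(x,A_k)\ge\rho_k/2,\qquad\operatorname{dist}(x,B_{j,\lfloor2^jt\rfloor})\le3\rho_k/2\quad(j\le k).\tag{5.4}$$

**Lemma 5.3.** *Let $(s,x)\in\mathcal T_k$ and $(t,y)\in\mathcal T_l$, where $k<l$. Then $|x-y|\ge g_k/48$. If $h=|s-t|\in(0,1/2)$, then*

$$h\,\Theta(|x-y|/h)\ge2.\tag{5.5}$$

*Proof.* By (5.4), $|x-y|\ge\rho_k/2-3\rho_l/2\ge g_k/48$.

Choose $j\ge3$ with $2^{1-j}\le h<2^{2-j}$. If $j\ge k$, then $|x-y|\ge g_j/48$. If $j<k$, note that $\lfloor2^js\rfloor$ and $\lfloor2^jt\rfloor$ differ by $2$, $3$ or $4$. Hence (5.2) and (5.4) give $|x-y|\ge g_j/2-3\rho_k\ge g_j/4$.

In both cases $|x-y|\ge2^{2-j}v_j>hv_j$. The left side of (5.5) is therefore at least $2^{1-j}\Theta(v_j)=2$. ∎

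Put
$$\Sigma=\bigcap_{m}\ \overline{\bigcup_{k\in\mathcal K,\,k\ge m}\mathcal T_k}.$$
This set is nonempty, closed and $1$-periodic in $t$. By (5.4) it is contained in $R^1\times A_k$ for every $k$. Let $V(t,x)$ be the Euclidean distance from $(t,x)$ to $\Sigma$. Then $V(t,x)-|x|$ is bounded. By (5.4), periodicity and compactness,

$$V\ge\rho_k/2\ \text{ on }\mathcal T_k,\qquad\sup_{\mathcal T_k}V\to0\quad(k\to\infty).\tag{5.6}$$

Inequality (5.5) passes to pairs of points of $\Sigma$, so $\Sigma$ contains no segment $[s,s+1/2]\times\{x\}$. The function $(s,x)\mapsto\int_s^{s+1/2}V(t,x)\,dt$ is thus positive. It is also continuous, periodic in $s$ and coercive in $x$, so it is bounded below by some $\eta\in(0,2)$. Since $V$ is $1$-Lipschitz, every a.c. function $x$ satisfies

$$\int_s^{s+1/2}\big[V(t,x(t))+|x'(t)|\big]\,dt\ge\eta.\tag{5.7}$$

Define

$$\chi(t,x,u)=\sum_{k\in\mathcal K}\Big(1-\frac{2\|x-\gamma_k(t)\|}{\rho_k}\Big)_+\big(1-\big||u|-\nu_k\big|\big)_+,$$

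$$f(t,x,u)=V(t,x)+\theta(|u|)+(1-\chi(t,x,u))\,\Theta(|u|).$$

The sum is locally finite because $\nu_k\to\infty$, and $0\le\chi\le1$ because the tubes are disjoint. Thus $f$ is continuous, nonnegative and $1$-periodic in $t$, and it belongs to $\mathfrak B(\theta,\Theta)$. By (5.3) and (5.6),

$$I^f(0,1,\gamma_k)\le\sup_{\mathcal T_k}V+1/k\to0\qquad(k\in\mathcal K,\ k\to\infty).\tag{5.8}$$

**Lemma 5.4.** *For every a.c. function $x:[0,\infty)\to R^n$, $I^f(0,T,x)\to\infty$ as $T\to\infty$.*

*Proof.* Otherwise there is $T_0$ such that the cost of $x$ on $[T_0,\infty)$ is less than $\eta$. We claim that after $T_0$ the graph of $x$ meets at most one tube.

Suppose that it meets $\mathcal T_k$ at a time $s\ge T_0$ and another tube at a time $t>s$. Let $s'$ be the last time in $[s,t]$ at which it lies in $\mathcal T_k$. Let $t'$ be the first time in $[s',t]$ at which it lies in the closure of the union of the other tubes. Lemma 5.3 shows that $t'>s'$. Along $x$ on $(s',t')$ we have
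$$f\ge V+\Theta(|x'|)\ge V+|x'|.$$
If $t'-s'\ge1/2$, the cost on this interval is at least $\eta$, by (5.7). If $t'-s'<1/2$, it is at least $2$, by Jensen's inequality and (5.5), which extends to the closure by continuity. Both conclusions contradict the choice of $T_0$, and the claim follows.

So there is $k$ such that, along $x$ after $T_0$, the function $\chi$ is nonzero only at points where $V\ge\rho_k/2$ and $|x'|\le\nu_k+1$. Hence there is $c_1>0$ with $f\ge c_1(V+|x'|)$ along $x$ on $[T_0,\infty)$. By (5.7) the cost on this half-line is infinite, a contradiction. ∎

*Proof of Theorem 1.2.* It remains to show that (b) fails. Suppose first that $K$ contains the cube $[-3L,3L]^n$, in which all the paths $\gamma_k$ lie. Restrict $f$ to $x\in K$.

There is $C_1$ such that $U^f(T,T',0,0)<C_1$ whenever $T'\ge T+2$. Indeed, one can go affinely from $0$ to $\gamma_k(T+1)$, follow $\gamma_k$ until $T'-1$, and return affinely to $0$. The first and last moves have uniformly bounded cost. By (5.8), the middle part costs at most $1$ if $k$ is large enough.

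Let $x:[0,\infty)\to K$ be a.c. By Lemma 5.4 there are times $T_0=0$ and $T_m\ge T_{m-1}+2$ with $I^f(0,T_m,x)\ge m^2$. Joining the trajectories just described, we obtain a.c. $y:[0,\infty)\to K$ with $I^f(0,T_m,y)\le C_1m$ for all $m$. Hence $x$ is not good.

For general $K$ choose $x_0$ and $\lambda>0$ with $x_0+\lambda[-3L,3L]^n\subset K$, and use the integrand $f(t/\lambda,(x-x_0)/\lambda,u)$. It is continuous, periodic in $t$, and belongs to $\mathfrak B(\theta,\Theta)$. The substitution $x(t)=x_0+\lambda y(t/\lambda)$ multiplies all costs by $\lambda$ and reduces the problem to the preceding case. ∎

*Proof of Theorem 1.3.* There are two cases. If $d_K(z,p)=\infty$ for some $z,p\in K$, put $W(x)=|x-p|$.

Otherwise $d_K$ is finite and discontinuous. By the triangle inequality there are $\delta>0$ and distinct points $p_k\to p$ in $K$ with $d_K(p_k,p)\ge\delta$. Put $W(p_k)=1/k$ and $W(x)=1+|x|$ at all other points, and take any $z\in K$.

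In both cases $f=|u|^2+|u|+W(x)$ belongs to $\mathfrak B$, and $\inf W=0$. Suppose that $Z(0)=z$ and that $Z$ satisfies Assertion 3. Comparison with constant functions gives $I^f(0,T,Z)\le Q$ for all $T$. Hence $Z$ has finite length. It converges to a point $x_\infty\in K$ with

$$d_K(z,x_\infty)<\infty,\qquad d_K(Z(t),x_\infty)\to0\quad(t\to\infty).$$

Moreover $W(Z(s_i))\to0$ along some sequence $s_i\to\infty$, so $x_\infty=p$. In the first case this contradicts $d_K(z,p)=\infty$. In the second case $Z(s_i)$ is one of the points $p_k$ for all large $i$, which contradicts $d_K(p_k,p)\ge\delta$. ∎
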